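# The Exact Rate of Convergence of the Studentized Maximum Mean Discrepancy in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The studentized sample maximum mean discrepancy (MMD) gives a two-sample test that needs no permutations when the dimension $p$ is large. For $N=n+m$ observations with $\alpha$-dependent coordinates, Gao and Shao bounded the error of its normal approximation under the null by a multiple of $(1/N+\alpha/p)^{1/5}$. Under weaker assumptions, we show that the error is at most a multiple of
$$N^{-2}+\sqrt{\alpha/p}.$$
A matching lower bound holds for every admissible kernel and distribution once $n$, $m$ and $p/\alpha$ exceed a constant. The term $N^{-2}$ can be removed by changing the reference law: a monotone transform of the statistic has a Student distribution up to an error $O(\sqrt{\alpha/p})$, uniformly over all $n,m\ge2$ with $N\ge5$. For an arbitrary kernel and distribution, we also raise the exponent $1/(3+2\tau)$ in the Berry–Esseen theorem of Gao and Shao to its best possible value $1/(1+\tau)$. None of the results requires comparable sample sizes.

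## 1 Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be two independent random samples in $\mathbb R^p$. The two-sample problem is to decide whether they have a common distribution. Two widely used test statistics are the sample MMD [Gretton et al. (2012)] and its special case, the sample energy distance. For fixed $p$, their null limits depend on the unknown distribution, so critical values are usually found by permutation.

In high dimension, studentization makes the limit pivotal. Building on work of Gao et al. (2021) on distance correlation, Gao and Shao (2023) introduced a studentized sample MMD, denoted here by $T$, and proved its asymptotic normality. Put $N=n+m$ and $\mathrm{Kol}(T,G)=\sup_x|\mathbb P(T\le x)-G(x)|$. When $n/N\to\rho\in(0,1)$ and $0<\tau\le1$, their Theorem 17 gives
$$\mathrm{Kol}(T,\Phi)\le C(\rho,\tau)\Big\{\frac{\mathbb E|\tilde k|^{2+2\tau}}{N^\tau\sigma^{2+2\tau}}+\gamma^{1+\tau}\Big\}^{1/(3+2\tau)}\tag{1}$$
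under the null. Here $\tilde k$ is the centered kernel, and $\sigma,\gamma$ are defined in Section 2. For smooth radial kernels and $\alpha$-dependent coordinates, their Proposition 19 turns (1) into
$$\mathrm{Kol}(T,\Phi)\le C\,(1/N+\alpha/p)^{1/5}.\tag{2}$$

A second line of work holds the sample sizes fixed and lets $p\to\infty$. Student limits were obtained in this regime by Székely and Rizzo (2013) for distance correlation, by Chakraborty and Zhang (2021) for energy-type statistics with a different studentizer, and by Li (2023) for tests of means. We are not aware of an error bound for such Student approximations that is uniform in the sample sizes.

Several other results are related. Yan and Zhang (2023) proved null and non-null central limit theorems for the MMD in a factor model. Privault and Serafin (2022) and Döbler (2023) gave Berry–Esseen bounds of square-root type for degenerate U-statistics with known variance and four moments. Approximation by Gaussian quadratic forms was studied by Huang et al. (2023) and Cai and Hu (2026), and sharp rates for fixed kernels were obtained by Liu et al. (2026).

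This paper makes three contributions.

1. Theorem 1 replaces the exponent in (1) by $1/(1+\tau)$, with an absolute constant. No larger exponent is possible. For $\tau=1$, this is a studentized counterpart of the square-root bounds just mentioned, and it changes the exponent in (2) to $1/2$.
2. Theorem 2, the main result, shows that in the setting of (2) a Student approximation has error $O(\sqrt{\alpha/p})$, with no term depending on the sample sizes. It covers fixed and diverging sample sizes in one bound.
3. Theorem 3 shows that the normal approximation error has exact order $N^{-2}+\sqrt{\alpha/p}$. Thus even the square-root bound greatly overstates the effect of the sample size.

The proof of (2) uses a martingale indexed by the observations. For Theorems 2 and 3, we instead apply Stein's method along blocks of coordinates and treat the numerator and the studentizer jointly. We borrow the concentration inequality approach from Chen and Shao (2004, 2007). Evaluating the Stein solution at a random threshold is also a known device; see Leung, Shao and Zhang (2023). The main work is to make every estimate independent of the number of pairwise distances.

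Section 2 describes the sample MMD, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $\Phi_\nu$ is the Student distribution function with $\nu$ degrees of freedom. Let $n_*=\min(n,m)\ge2$. The positive constants $c,C$ may change between occurrences. They are absolute in Theorem 1 and its proof. Elsewhere they, and the constants in $O(\cdot)$ and $\asymp$, depend only on the number $L$ in Assumptions 1 and 2.

## 2 The Sample MMD and Its Properties

We work under the null throughout. The pooled sample $(Z_1,\dots,Z_N)=(X_1,\dots,X_n,Y_1,\dots,Y_m)$ then consists of independent copies of a vector $Z$. For a symmetric measurable kernel $k$, read as a dissimilarity, the sample MMD is
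$$\mathcal E^k_{n,m}=\frac2{nm}\sum_{i,j}k(X_i,Y_j)-\binom n2^{-1}\sum_{i<j}k(X_i,X_j)-\binom m2^{-1}\sum_{i<j}k(Y_i,Y_j).$$

An *array* is a vector indexed by the two-element subsets $e=\{i,j\}$ of $\{1,\dots,N\}$. The array of a kernel $\phi$ has entries $\phi(Z_i,Z_j)$. Let $K$ be the array of $k$, and put
$$c_{n,m}=\frac2{n(n-1)}+\frac4{nm}+\frac2{m(m-1)},\qquad
\sqrt{c_{n,m}}\,w_{ij}=\begin{cases}2/\{n(n-1)\},&i<j\le n,\\-2/(nm),&i\le n<j,\\2/\{m(m-1)\},&n<i<j.\end{cases}$$
Then $|w|=1$, every row sum $\sum_{j\ne i}w_{ij}$ is zero, and $\mathcal E^k_{n,m}=-\sqrt{c_{n,m}}\langle w,K\rangle$.

For an integrable symmetric kernel $\phi$, define
$$d^\phi(x,x')=\phi(x,x')-\mathbb E\phi(x,Z)-\mathbb E\phi(Z,x')+\mathbb E\phi(Z_1,Z_2),$$
and call $\phi$ *degenerate* if $d^\phi=\phi$. We abbreviate $\|\phi(Z_1,Z_2)\|_q$ to $\|\phi\|_q$. The array of a square-integrable degenerate kernel has centered, uncorrelated entries. Finally, let
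$$\sigma=\|d^k\|_2,\qquad \gamma^2=\sigma^{-4}\,\mathbb E\big[d^k(Z_1,Z_2)d^k(Z_1,Z_3)d^k(Z_2,Z_4)d^k(Z_3,Z_4)\big].$$
In the notation of Gao and Shao, $\sigma^2=\mathcal V_k^2(Z)$ and $\sigma^4\gamma^2=\mathbb Eg^k$. Equivalently, $\gamma^2$ is the sum of the fourth powers of the eigenvalues of the integral operator with kernel $d^k/\sigma$.

## 3 Studentized Statistic and Asymptotic Theory

### 3.1 Studentized Statistic

Let $\Pi$ be the orthogonal projection onto the arrays with zero row sums. Its null space consists of the additive arrays $(t_i+t_j)$, and its rank is $D=N(N-3)/2$. It is the $\mathcal U$-centering of Székely and Rizzo (2014):
$$(\Pi v)_{ij}=v_{ij}-\frac{v_{i\cdot}+v_{j\cdot}}{N-2}+\frac{\sum_lv_{l\cdot}}{(N-1)(N-2)},\qquad v_{i\cdot}=\sum_{l\ne i}v_{il}.\tag{3}$$

The variance estimate of Gao and Shao equals $\mathcal V^{k*}_{n,m}=|\Pi K|^2/D$. Indeed, when $k(x,x)=a_0$, their centered entries are $(\Pi K)_{ij}-a_0/(N-1)$, and their bias correction cancels the contribution of $a_0$ exactly. Their statistic is
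$$T=T^k_{n,m,p}=\frac{\mathcal E^k_{n,m}}{\sqrt{c_{n,m}\mathcal V^{k*}_{n,m}}},$$
and we set $T=0$ if $\Pi K=0$.

Let $\Pi_0=\Pi-ww^\top$, a projection of rank $\nu=D-1$. Let $h$ be any positive multiple of $-d^k$, let $H$ be its array, and put
$$S=\langle w,H\rangle,\qquad Q=|\Pi_0H|/\sqrt\nu.$$
The arrays of $k$ and $d^k$ differ by an additive array, and $|\Pi H|^2=S^2+\nu Q^2$. Hence $T^2\le D$ and, whenever the denominators are nonzero,
$$T=\frac{\sqrt D\,S}{|\Pi H|},\qquad T^\circ:=T\sqrt{\frac{\nu}{D-T^2}}=\frac SQ.\tag{4}$$
We set $T^\circ=\pm\infty$ when $T=\pm\sqrt D$.

If $H$ had independent standard normal entries, $T^\circ$ would have distribution function $\Phi_\nu$. The statistic $T$ would then be distributed as one coordinate of a uniform point on the sphere of radius $\sqrt D$ in $\mathbb R^D$. We denote this last distribution function by $\Psi_N$. The transform in (4) is the one used by Székely and Rizzo (2013) for distance correlation.

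### 3.2 Rate of Convergence for a General Kernel

**Theorem 1.** *Let $0<\tau\le1$. Suppose that $\|k\|_1<\infty$ and $0<\|d^k\|_{2+2\tau}<\infty$. There is an absolute constant $C$ such that, for all $n,m\ge2$ and all $p$,*
$$\mathrm{Kol}(T,\Phi)\le C\Big\{\frac{\mathbb E|d^k(Z_1,Z_2)|^{2+2\tau}}{n_*^\tau\,\sigma^{2+2\tau}}+\gamma^{1+\tau}\Big\}^{1/(1+\tau)}.$$

Since $\|d^k\|_q\le3\|\tilde k\|_q$, Theorem 1 implies (1) and improves its exponent for every $\tau$. It also dispenses with the finite fourth moment assumed for (1). Section 3.5 shows that the new exponent cannot be increased.

### 3.3 Student Approximation

We now turn to the setting of (2). Fix $L\ge1$, and let $\Sigma=\mathrm{Cov}(Z)$, $A=\mathbb E|Z_1-Z_2|^2$ and $A_0=\sqrt A$. Both the kernel and the law of $Z$ may depend on $n,m,p$.

**Assumption 1.** The kernel is $k(x,x')=f(|x-x'|)$, where $f\in C^2[0,\infty)$, $f'(A_0)\ne0$ and $\sup_s|f''(s)|\le L|f'(A_0)|/A_0$.

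**Assumption 2.** For some integer $1\le\alpha\le p$, the vector $Z=(z_1,\dots,z_p)^\top$ satisfies:

(i) $(z_i)_{i\le j}$ and $(z_i)_{i>j+\alpha}$ are independent for every $j$;

(ii) $\max_j\mathbb E|z_j|^{128}\le L$;

(iii) $\|\Sigma\|_F^2\ge\alpha p/L$.

These conditions follow from Assumptions 1(i)–(iii) and 2 of Gao and Shao, which are the ones used in their proof of (2). In particular, two derivatives of $f$ suffice in place of seven. From now on,
$$\varepsilon=\sqrt{\alpha/p}.$$

**Theorem 2.** *Under Assumptions 1 and 2, for all $n,m\ge2$ with $N\ge5$,*
$$\mathrm{Kol}(T^\circ,\Phi_\nu)=\mathrm{Kol}(T,\Psi_N)\le C\sqrt{\alpha/p},\qquad \nu=\frac{N(N-3)}2-1,$$
*where $C$ depends only on $L$.*

Consider the test that rejects when $T^\circ$ exceeds a quantile of $\Phi_\nu$. It costs no more to compute than the normal test. By Theorem 2, its size is within $C\varepsilon$ of the nominal level. This applies when $n=2$ and $m=3$, when $n=2$ and $m\to\infty$, and when both samples are much larger than $p$.

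### 3.4 Exact Rate of the Normal Approximation

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. There are positive constants $c,C,n_0,\varepsilon_0$, depending only on $L$, with the following properties.*

*(i) For all $n,m\ge2$,*
$$\mathrm{Kol}(T,\Phi)\le C\big(N^{-2}+\sqrt{\alpha/p}\big).$$

*(ii) If $n_*\ge n_0$ and $\varepsilon\le\varepsilon_0$, then*
$$\mathrm{Kol}(T,\Phi)\ge c\big(N^{-2}+\sqrt{\alpha/p}\big).$$

*(iii) Under the conditions of (ii), $\mathrm{Kol}(T,G)\ge c\sqrt{\alpha/p}-CN^{-3}$ whenever $G$ is the distribution function of a law symmetric about zero.*

The two terms have different sources. The term $N^{-2}$ is the distance between $\Psi_N$ and $\Phi$, and $\sqrt{\alpha/p}$ comes from the skewness of the numerator. Taking $G=\Psi_N$ in (iii) shows that the rate in Theorem 2 cannot be improved.

Once $N$ reaches the order $(p/\alpha)^{1/4}$, further observations do not improve the order of the error. This agrees with the simulations of Gao and Shao, in which accuracy improved with $p$ but hardly changed with $N$ or $m/n$. Their autoregressive design is not exactly $\alpha$-dependent, so the comparison is qualitative.

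### 3.5 An Illustrative Example

For the Euclidean distance, $f''=0$, so Assumption 1 holds. For the Gaussian and Laplacian profiles $-e^{-s^2/(2b^2)}$ and $-e^{-s/b}$, the ratio $A_0\sup|f''|/|f'(A_0)|$ equals $e^{A/(2b^2)}$ and $(A_0/b)e^{A_0/b}$, respectively. Assumption 1 therefore holds whenever $A_0/b$ is bounded above.

Now take the Euclidean distance, $Z\sim\mathcal N(0,I_p)$, $\alpha=1$ and $n=m$. If $N\asymp p^{1/4}$, then (2) gives the rate $p^{-1/20}$, whereas the true order is $p^{-1/2}$.

In the same example, Lemma 4 below gives $\|d^k\|_4\le C\sigma$ and $\gamma\le Cp^{-1/2}$ for large $p$. If $n$ is large enough relative to $p$, the expression in braces in Theorem 1 is thus $O(p^{-(1+\tau)/2})$. On the other hand, $\mathrm{Kol}(T,\Phi)\ge cp^{-1/2}$ by Theorem 3. Hence Theorem 1 fails with any exponent larger than $1/(1+\tau)$.

## 4 Discussion

We have determined the order of the normal approximation error for the studentized MMD with $\alpha$-dependent coordinates. We have also shown that Student critical values remove the dependence on the sample sizes.

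The results concern the null distribution and nonrandom bandwidths. Theorem 2 omits the single case $n=m=2$. The 128 moments are inherited from Gao and Shao, and we have not tried to minimize them. The optimality statement for Theorem 1 concerns its outer exponent, and we do not claim that its first term is sharp on its own. By Theorem 3(iii), a uniform improvement on $\sqrt{\alpha/p}$ would require an asymmetric reference law, for example one with estimated skewness.

## References

Cai, L. and Hu, Q. (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.

Chakraborty, S. and Zhang, X. (2021). A new framework for distance and kernel-based metrics in high dimensions. *Electron. J. Stat.* 15. arXiv:1909.13469.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* 32, 1985–2028.

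Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 581–599.

Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proc. IEEE MILCOM*, 571–575.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23, 397–423.

Döbler, C. (2023). The Berry–Esseen bound in de Jong's CLT. arXiv:2307.03189.

Gao, H. and Shao, X. (2023). Two sample testing in high dimension via maximum mean discrepancy. *J. Mach. Learn. Res.* 24. arXiv:2109.14913.

Gao, L., Fan, Y., Lv, J. and Shao, Q.-M. (2021). Asymptotic distributions of high-dimensional distance correlation inference. *Ann. Statist.* 49, 1999–2020.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.* 13, 723–773.

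Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. arXiv:2302.05686.

Leung, D., Shao, Q.-M. and Zhang, L. (2023). Another look at Stein's method for Studentized nonlinear statistics with an application to U-statistics. arXiv:2301.02098.

Li, J. (2023). Finite sample t-tests for high-dimensional means. *J. Multivariate Anal.* arXiv:2203.08786.

Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656.

Privault, N. and Serafin, G. (2022). Berry–Esseen bounds for functionals of independent random variables. *Electron. J. Probab.* 27. arXiv:2010.04387.

Shao, Q.-M. and Zhang, Z.-S. (2019). Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* 47, 61–108.

Székely, G. J. and Rizzo, M. L. (2013). The distance correlation t-test of independence in high dimension. *J. Multivariate Anal.* 117, 193–213.

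Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42, 2382–2412.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Yan, J. and Zhang, X. (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* 110. arXiv:2201.00073.

# Supplementary Material

Appendix A derives the theorems from the lemmas that follow it. Appendix B contains moment inequalities and an expansion of the kernel. Appendices C and D contain the lemmas for the upper and lower bounds.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

We use the following case of Theorem 2.1 of Shao and Zhang (2019). If $(T,T')$ is exchangeable and $\mathbb E[T-T'\mid T]=\lambda T$ with $0<\lambda<1$, then
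$$\mathrm{Kol}(T,\Phi)\le\mathbb E\Big|1-\frac{\mathbb E[(T-T')^2\mid T]}{2\lambda}\Big|+\frac1\lambda\,\mathbb E\Big|\mathbb E\big[(T-T')|T-T'|\,\big|\,T\big]\Big|.\tag{5}$$

Take $h=-d^k/\sigma$, and put
$$\mu=\|h\|_{2+2\tau}^{2+2\tau}\ge1,\qquad \ell=(\mu n_*^{-\tau})^{1/(1+\tau)}\ge n_*^{-1/2}.$$
It suffices to prove the bound $C(\ell+\gamma)$. We may assume that $\ell$ is below a small absolute constant, so that $n_*\ge4$. Let $\hat\sigma^2=|\Pi H|^2/D$, so that $T=S/\hat\sigma$.

Choose $I\le n<J$ uniformly and independently of the sample. Interchange $Z_I$ and $Z_J$ to obtain $S'$ and $T'$. This leaves $\hat\sigma$ unchanged. Put $\lambda=2(N-1)/(nm)<1$ and
$$\theta_l=\sqrt{\frac{\lambda}{2c_{n,m}}}\times\begin{cases}1/(n-1),&l\le n,\\-1/(m-1),&l>n.\end{cases}$$
For $i\le n<j$ and $l\ne i,j$, we have $w_{il}-w_{jl}=\sqrt{2\lambda}\,\theta_l$. Therefore
$$S-S'=\sqrt{2\lambda}\,\Delta_{IJ},\qquad\Delta_{ij}=\sum_{l\ne i,j}\theta_l(H_{il}-H_{jl}).$$
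The identity $c_{n,m}=2(N-1)(N-2)/\{n(n-1)m(m-1)\}$ gives
$$\sum_{l\ne i,j}\theta_l^2=\tfrac12,\qquad\max_l\theta_l^2\le1/n_*.\tag{6}$$

In $\sum_{i\le n<j}\Delta_{ij}$, an entry of $H$ has coefficient $2m\theta_1$ if both of its indices are at most $n$. The coefficient is $-2n\theta_N$ if both exceed $n$, and $(m-1)\theta_N-(n-1)\theta_1$ otherwise. It follows that $\mathbb E[S-S'\mid Z_1,\dots,Z_N]=\lambda S$.

By Lemma 6, $\mathbb P(\hat\sigma<1/2)\le C\ell\le1/2$. This event is invariant under the interchange, so (5) applies under $\mathbb P(\,\cdot\mid\hat\sigma\ge1/2)$. Together with Jensen's inequality, it yields
$$\mathrm{Kol}(T,\Phi)\le C\ell+C\,\mathbb E\Big|\hat\sigma^2-\frac1{nm}\sum_{i\le n<j}\Delta_{ij}^2\Big|+C\,\mathbb E\Big|\frac1{nm}\sum_{i\le n<j}\Delta_{ij}|\Delta_{ij}|\Big|.$$
By Lemma 6, the right side is at most $C(\ell+\gamma)$. ∎

### A.2 Proof of Theorem 2

Replacing $k$ by $-k$ changes the sign of $T$, and all the reference laws in Theorems 2 and 3 are symmetric. In proving these theorems we may therefore assume $f'(A_0)>0$. By translation, we may also assume $\mathbb EZ=0$. We normalize $h$ as in Lemma 4, and put $\delta=\varepsilon^{1/4}\le1$. Note that $N\ge5$ gives $\nu\ge4$.

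The formula of Craig (1991) states that
$$1-\Phi(y)=\frac1\pi\int_0^{\pi/2}\exp\Big(-\frac{y^2}{2\sin^2\theta}\Big)\,d\theta,\qquad y\ge0.$$
Also $\Phi_\nu(x)=\mathbb E\Phi(x\sqrt{\chi^2_\nu/\nu})$, and $\chi^2_\nu/\nu$ has Laplace transform $(1+2t/\nu)^{-\nu/2}\le4t^{-2}$. Combining these facts with Lemma 7, we obtain for $x\ge0$
$$|\mathbb E\Phi(xQ)-\Phi_\nu(x)|\le C\varepsilon,\qquad 1-\Phi_\nu(x)\le Cx^{-4}.$$

Lemma 8 now gives $|\mathbb P(T^\circ\le x)-\Phi_\nu(x)|\le C\varepsilon$ for $0\le x\le1/\delta$. At $x=1/\delta$, both upper tails are $O(\varepsilon)$. The bound therefore extends to all $x\ge0$ by monotonicity.

Lemmas 7 and 8 use no property of $w$ except that it is a unit vector in the range of $\Pi$. Replacing $w$ by $-w$ and using the continuity of $\Phi_\nu$ covers $x<0$. The two distances in the theorem agree because $T\mapsto T^\circ$ is increasing. ∎

### A.3 Proof of Theorem 3

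Diaconis and Freedman (1987) proved that, for $D\ge5$, the total variation distance between the laws $\Psi_N$ and $\Phi$ is at most $8/(D-4)$. With Theorem 2, this proves (i) for $N\ge5$. The case $N=4$ follows by enlarging $C$.

For (iii), take $\psi$ from Lemma 10. As a function of $T$, the variable $\psi(T^\circ)$ is odd and smooth, has compact support in $(-\sqrt D,\sqrt D)$, and has total variation $\int|\psi'|$. Its integral against a symmetric law is zero. Integration by parts gives
$$c\varepsilon-CN^{-3}\le\mathbb E\psi(T^\circ)\le\mathrm{Kol}(T,G)\int|\psi'|,$$
which proves (iii).

For (ii), Stirling's formula shows that, uniformly on $[0,1]$,
$$\Psi_N'(x)=\frac{\Gamma(D/2)\,(1-x^2/D)^{(D-3)/2}}{\sqrt{\pi D}\,\Gamma((D-1)/2)}=\varphi(x)\Big\{1-\frac{x^4-6x^2+3}{4D}+O(D^{-2})\Big\}.$$
Hence $\Psi_N(1)-\Phi(1)=-\varphi(1)/(2D)+O(D^{-2})$. For large $N$, Theorem 2 then gives $N^{-2}\le C\{\mathrm{Kol}(T,\Phi)+\varepsilon\}$. Part (iii) gives $\varepsilon\le C\{\mathrm{Kol}(T,\Phi)+N^{-3}\}$. Thus
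$$N^{-2}+\varepsilon\le C\{\mathrm{Kol}(T,\Phi)+N^{-3}\},$$
and the last term is absorbed by increasing $n_0$. ∎

## B Auxiliary Results

### B.1 Moment Inequalities

For martingale differences $\eta_i$ and $2\le q\le64$, the inequalities of Burkholder and Minkowski give
$$\Big\|\sum_i\eta_i\Big\|_q\le C\Big(\sum_i\|\eta_i\|_q^2\Big)^{1/2}.\tag{7}$$
By splitting into residue classes, (7) also holds for centered sequences with a bounded range of dependence.

Let $\phi$ be degenerate and let $v$ be a nonrandom array. Applying (7) first in $j$ and then in $i$ gives
$$\Big\|\sum_{i<j}v_{ij}\phi(Z_i,Z_j)\Big\|_q\le C|v|\,\|\phi\|_q.\tag{8}$$

We also use the inequality of von Bahr and Esseen (1965): for independent centered $\eta_i$ and $1\le q\le2$, one has $\mathbb E|\sum\eta_i|^q\le2\sum\mathbb E|\eta_i|^q$.

### B.2 Expansion of the Kernel

From here on, except in Lemma 6, we adopt Assumptions 1 and 2 and the conventions of Section A.2, including $N\ge5$.

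Divide the coordinates into $B=\lceil p/\alpha\rceil$ consecutive blocks of length $\alpha$, the last possibly shorter. Then $\varepsilon^{-2}\le B\le2\varepsilon^{-2}$. Write $x_{[b]}$ for block $b$ of $x$. Repeated use of Assumption 2(i) shows that two collections of blocks are independent if their index sets are at distance at least two.

Since $\Sigma$ is banded with bounded entries, $\|\Sigma\|_{op}\le C\alpha$ and $\operatorname{tr}\Sigma\le Cp$. Moreover, $\alpha p/L\le\|\Sigma\|_F^2\le\|\Sigma\|_{op}\operatorname{tr}\Sigma$. Hence
$$A=2\operatorname{tr}\Sigma\asymp p,\qquad\|\Sigma\|_F^2\asymp\alpha p.\tag{9}$$

**Lemma 4.** *Let*
$$h=-\frac{A_0\,d^k}{f'(A_0)\|\Sigma\|_F},\qquad\xi_b(x,x')=\frac{\langle x_{[b]},x'_{[b]}\rangle}{\|\Sigma\|_F},\qquad\xi=\sum_b\xi_b,\qquad R=h-\xi.$$
*These kernels are degenerate, and*
$$\|\xi\|_2=1,\qquad\|\xi\|_{20}\le C,\qquad\|\xi_b\|_{20}+\|R\|_{20}\le C\varepsilon.$$
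*For each $b$, there is a degenerate kernel $R^{(b)}$, depending only on the blocks $b'$ with $|b'-b|\ge2$, such that $\|R-R^{(b)}\|_{20}\le C\varepsilon^2$. The integral operators with kernels $\xi$ and $h$ have operator norm at most $C\varepsilon$.*

*Proof.* The moment statements for $\xi_b$ and $\xi$ follow from (7), (9) and $\mathbb E\langle Z_1,Z_2\rangle^2=\|\Sigma\|_F^2$.

Put $\bar f(t)=\{f(A_0t)-f(A_0)\}/\{A_0f'(A_0)\}$. Then $\bar f(1)=0$, $\bar f'(1)=1$ and $|\bar f''|\le L$. For $u\ge-1$, let $\vartheta(u)=2\bar f(\sqrt{1+u})-u$. With $t=\sqrt{1+u}$, we have
$$|\vartheta(u)|\le(1+L)(t-1)^2\le Cu^2.$$
For $u\ge-1/2$, we also have $|\vartheta'(u)|=|\bar f'(t)-t|/t\le C|u|$. Consequently, for all $u,u'\ge-1$,
$$|\vartheta(u)-\vartheta(u')|\le C(|u|+|u'|)|u-u'|+C(|u|+|u'|)^3,\tag{10}$$
where the second term covers the case $\min(u,u')<-1/2$.

Define the kernels
$$u_b(x,x')=\frac{|x_{[b]}-x'_{[b]}|^2-\mathbb E|Z_{1[b]}-Z_{2[b]}|^2}A,\qquad u=\sum_bu_b,\qquad u^{(b)}=\sum_{|b'-b|\ge2}u_{b'}.$$
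Both $u$ and $u^{(b)}$ are at least $-1$. By (9), $\|u_b\|_{64}\le C\varepsilon^2$. By (7), $\|u\|_{64}+\|u^{(b)}\|_{64}\le C\varepsilon$.

We have $k=f(A_0)+\frac12A_0f'(A_0)\{u+\vartheta(u)\}$ and $d^u=-2\langle x,x'\rangle/A$. It follows that
$$R=-\frac A{2\|\Sigma\|_F}\,d^{\vartheta(u)}.$$
Define $R^{(b)}$ by the same formula with $u^{(b)}$ in place of $u$. The prefactor is $O(\varepsilon^{-1})$, and $\|d^\phi\|_q\le4\|\phi\|_q$. Now $\|\vartheta(u)\|_{20}\le C\varepsilon^2$, while (10) and Hölder's inequality give $\|\vartheta(u)-\vartheta(u^{(b)})\|_{20}\le C\varepsilon^3$. This proves the bounds on $R$ and $R-R^{(b)}$.

Finally, the nonzero eigenvalues of the operator of $\xi$ are those of $\Sigma/\|\Sigma\|_F$, which are $O(\varepsilon)$. The operator of $R$ has Hilbert–Schmidt norm $\|R\|_2\le C\varepsilon$. ∎

### B.3 A Joint Representation of the Numerator and the Studentizer

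Identify the range of $\Pi_0$ with $\mathbb R^\nu$. For a degenerate kernel $\phi$ with array $v$, put
$$\mathcal W\phi=(\langle w,v\rangle,\ \nu^{-1/2}\Pi_0v)\in\mathbb R\times\mathbb R^\nu.$$
We have $\|\mathcal W\phi\|_{20}\le C\|\phi\|_{20}$. For the first component this is (8). For the second it follows from Minkowski's inequality and $\binom N2\le\frac52\nu$. This bound is the reason that the constants below do not depend on $N$.

Define
$$W=(S,U)=\mathcal Wh,\qquad W_b=(s_b,U_b)=\mathcal W\xi_b,\qquad W_*=(s_*,U_*)=\mathcal WR,$$
$$W^{(b)}=(S^{(b)},U^{(b)})=\mathcal W\Big(R^{(b)}+\sum_{|b'-b|\ge2}\xi_{b'}\Big).$$
Then $Q=|U|$ and $W=W_*+\sum_bW_b$. Each $W_b$ is centered and independent of $W^{(b)}$. Put
$$\Xi=\sum_bW_b(W-W^{(b)})^\top-\operatorname{diag}(1,\nu^{-1}I_\nu),\qquad\Theta=\|\Xi\|_F+|\operatorname{tr}\Xi|,$$
$$\zeta_b=\frac{|W_b|+|W-W^{(b)}|}\varepsilon,\qquad\Lambda=\varepsilon^2\sum_b(1+\zeta_b)^8.$$

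**Lemma 5.** *There is a number $C_0\in[1,C]$ such that*
$$\|W\|_{20}\le C,\qquad\|W_*\|_{20}+\|\Theta\|_2+\|(\Lambda-C_0)_+\|_2\le C\varepsilon.$$

*Proof.* The bounds on $W$ and $W_*$ follow from Lemma 4. Write $W-W^{(b)}=\bar W_b+E_b$, where $\bar W_b=\sum_{|b'-b|\le1}W_{b'}$ and $E_b=\mathcal W(R-R^{(b)})$. Then $\|W_b\|_{20}\le C\varepsilon$ and $\|E_b\|_{20}\le C\varepsilon^2$.

The entries of the array of $\xi$ are orthonormal. Hence
$$\mathbb E\sum_bW_b\bar W_b^\top=\mathrm{Cov}(\mathcal W\xi)=\operatorname{diag}(1,\nu^{-1}I_\nu).$$
The matrices $W_b\bar W_b^\top$ are independent when their indices differ by at least four. Their Frobenius norms and traces are $O(\varepsilon^2)$ in $L^2$. Their centered sum therefore has Frobenius norm and trace $O(\sqrt B\varepsilon^2)=O(\varepsilon)$ in $L^2$. The terms $W_bE_b^\top$ contribute $O(B\varepsilon^3)=O(\varepsilon)$. This bounds $\Theta$.

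Finally, $\Lambda\le\Lambda'+2^7\varepsilon^2\sum_b(|E_b|/\varepsilon)^8$, where
$$\Lambda'=2^7\varepsilon^2\sum_b\{1+(|W_b|+|\bar W_b|)/\varepsilon\}^8.$$
The sum involving $E_b$ is $O(\varepsilon^8)$ in $L^2$. The same finite range of dependence gives $\mathrm{Var}(\Lambda')\le CB\varepsilon^4\le C\varepsilon^2$. Take $C_0=\mathbb E\Lambda'$. ∎

We shall use the following identity twice. Let $y$ be a real function of $U$, and let $y^{(b)}$ be the same function of $U^{(b)}$. Put
$$J_1=\sum_bs_b(S-S^{(b)})-1,\qquad J_2=\sum_bs_b(y-y^{(b)}).$$
Note that $|J_1|\le\Theta$. For a function $g$ with $|g(s,y)|\le C(1+|s|)^3$, define
$$r_b=g(S,y)-g(S^{(b)},y^{(b)})-(S-S^{(b)})\partial_sg(S,y)-(y-y^{(b)})\partial_yg(S,y).$$
Since $\mathbb E[s_bg(S^{(b)},y^{(b)})]=0$, we have
$$\mathbb E[Sg-\partial_sg]=\mathbb E\Big[s_*g+J_1\partial_sg+J_2\partial_yg+\sum_bs_br_b\Big],\tag{11}$$
where $g$ and its derivatives are evaluated at $(S,y)$.

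## C Lemmas Regarding the Upper Bounds

### C.1 Lemma for Theorem 1

**Lemma 6.** *In the notation of Section A.1, $\mathbb E|\hat\sigma^2-1|\le C\ell$ and*
$$\mathbb E\Big|\frac1{nm}\sum_{i\le n<j}\Delta_{ij}^2-1\Big|+\mathbb E\Big|\frac1{nm}\sum_{i\le n<j}\Delta_{ij}|\Delta_{ij}|\Big|\le C(\ell+\gamma).$$

*Proof.* The U-statistic $\binom N2^{-1}|H|^2$ is an average of means of $\lfloor N/2\rfloor$ independent copies of $h(Z_1,Z_2)^2$. By the von Bahr–Esseen inequality, it is within $C\ell$ of 1 in $L^1$. Also $D\hat\sigma^2=|H|^2-|(I-\Pi)H|^2$ and $\mathbb E|(I-\Pi)H|^2=N$. Since $1/N\le\ell$, the first claim follows.

Let $\mathcal F_{ij}=\sigma(Z_l:l\ne i,j)$. Interchanging $Z_i$ and $Z_j$ changes the sign of $\Delta_{ij}$, so $\mathbb E[\Delta_{ij}|\Delta_{ij}|\mid\mathcal F_{ij}]=0$. With $h_2(x,x')=\mathbb E[h(x,Z)h(x',Z)]$,
$$\mathbb E[\Delta_{ij}^2\mid\mathcal F_{ij}]=2\sum_l\theta_l^2h_2(Z_l,Z_l)+2\sum_{l\ne l'}\theta_l\theta_{l'}h_2(Z_l,Z_{l'}),$$
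where the indices avoid $i,j$. By (6) and the von Bahr–Esseen inequality, the first sum is within $C\ell$ of 1 in $L^1$. The kernel $h_2$ is degenerate and $\|h_2\|_2=\gamma$, so the second sum is $O(\gamma)$ in $L^2$.

It remains to bound the average of $\psi(\Delta_{ij})-\mathbb E[\psi(\Delta_{ij})\mid\mathcal F_{ij}]$, for $\psi(s)=s^2$ and $\psi(s)=s|s|$. Let $\psi_t(s)=\psi(\max(-t,\min(s,t)))$. Then
$$|\psi(s)-\psi_t(s)|\le t^{-2\tau}|s|^{2+2\tau},\qquad\psi_t(s)^2\le t^{2-2\tau}|s|^{2+2\tau},$$
$$|\psi_t(s)-\psi_t(s')|^2\le4t^{2-2\tau}(|s|+|s'|)^{2\tau}|s-s'|^2.\tag{12}$$
By (6) and (7), $\mathbb E|\Delta_{ij}|^{2+2\tau}\le C\mu$. Replacing $\psi$ by $\psi_t$ thus costs $C\mu t^{-2\tau}$ in $L^1$.

Put $v_{ij}=\psi_t(\Delta_{ij})-\mathbb E[\psi_t(\Delta_{ij})\mid\mathcal F_{ij}]$, so that $\mathbb Ev_{ij}^2\le C\mu t^{2-2\tau}$. Two pairs $(i,j)$ and $(i',j')$ share an index in a fraction at most $2/n_*$ of all cases.

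For disjoint pairs, define $\hat v_{ij}$ like $v_{ij}$, after deleting the terms $l=i',j'$ from $\Delta_{ij}$. Define $\hat v_{i'j'}$ symmetrically. The variable $\hat v_{ij}$ is $\mathcal F_{i'j'}$-measurable, so it is orthogonal to both $v_{i'j'}$ and $\hat v_{i'j'}$. Likewise, $\hat v_{i'j'}$ is orthogonal to $v_{ij}$. By (6), (12) and Hölder's inequality,
$$|\mathbb Ev_{ij}v_{i'j'}|=|\mathbb E(v_{ij}-\hat v_{ij})(v_{i'j'}-\hat v_{i'j'})|\le C\mu t^{2-2\tau}/n_*.$$

The $L^1$ norm of the average in question is therefore at most $C\mu t^{-2\tau}+C(\mu t^{2-2\tau}/n_*)^{1/2}$. Choosing $t^{2+2\tau}=\mu n_*$ makes both terms $O(\ell)$. ∎

### C.2 Lemmas for Theorem 2

**Lemma 7.** *We have*
$$\sup_{t\ge0}\big|\mathbb Ee^{-tQ^2}-(1+2t/\nu)^{-\nu/2}\big|\le C\varepsilon,$$
*and $\mathbb P(Q\le r)\le Cr^4$ for all $r\ge\delta$.*

*Proof.* Write $M(t)=\mathbb Ee^{-tQ^2}$, $M_0(t)=(1+2t/\nu)^{-\nu/2}$ and $\mu_-=\mathbb E(\delta+Q)^{-1}$. Fix $0<t\le\delta^{-2}$, and define $g:\mathbb R^\nu\to\mathbb R^\nu$ by $g(v)=ve^{-t|v|^2}$. By independence,
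$$-M'(t)=\mathbb E\langle U,g(U)\rangle=\mathbb E\langle U_*,g(U)\rangle+\sum_b\mathbb E\langle U_b,g(U)-g(U^{(b)})\rangle.$$
The first term on the right is $O(\varepsilon)$. In the sum, we expand $g$ about $U$.

Since $\nabla g(v)=(I-2tvv^\top)e^{-t|v|^2}$, the linear terms add up to
$$(1-2tQ^2/\nu)e^{-tQ^2}+O(\Theta).$$
As a bilinear map, the second derivative satisfies
$$\|\nabla^2g(v)\|\le(6t|v|+4t^2|v|^3)e^{-t|v|^2}\le\frac C{t^{-1/2}+|v|}\le\frac C{\delta+|v|}.$$
On the segment from $U$ to $U^{(b)}$, we have $\delta+Q\le(\delta+|v|)(1+\zeta_b)$, because $\varepsilon\le\delta$. The Taylor remainders thus add up to at most $C\varepsilon\Lambda/(\delta+Q)$. By Lemma 5, $\mathbb E[\Lambda/(\delta+Q)]\le C_0\mu_-+C\varepsilon/\delta$. We conclude that
$$|(1+2t/\nu)M'(t)+M(t)|\le C\varepsilon(1+\mu_-).$$

Now $(M/M_0)'=\{(1+2t/\nu)M'+M\}(1/M_0)'$ and $M(0)=M_0(0)=1$. Integration gives
$$|M(t)-M_0(t)|\le C\varepsilon(1+\mu_-),\qquad0\le t\le\delta^{-2}.\tag{13}$$
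Since $\nu\ge4$, we have $M_0(t)\le4t^{-2}$. Hence, for $r\ge\delta$,
$$\mathbb P(Q\le r)\le eM(r^{-2})\le C\{r^4+\varepsilon(1+\mu_-)\}.\tag{14}$$

Inserting the trivial bound $\mu_-\le1/\delta$ gives $\mathbb P(Q\le r)\le Cr^3$ for $\delta\le r\le1$. Therefore
$$\mu_-\le1+\int_\delta^1\mathbb P(Q\le r)r^{-2}\,dr\le C.$$
Substituting this in (13) and (14) proves the lemma, except for the range $t>\delta^{-2}$. In that range, both $M$ and $M_0$ are $O(\varepsilon)$ by monotonicity. ∎

**Lemma 8.** *For $0\le x\le1/\delta$, we have $|\mathbb P(T^\circ\le x)-\mathbb E\Phi(xQ)|\le C\varepsilon$.*

*Proof.* **Step 1: regularizing the studentizer.** For $v\in\mathbb R^\nu$, let
$$\varrho(v)=\min_{r\ge\delta}\tfrac12(r+|v|^2/r).$$
This function is convex, with gradient $v/\max(|v|,\delta)$. It equals $|v|$ when $|v|\ge\delta$, and $\max(|v|,\delta/2)\le\varrho(v)\le\max(|v|,\delta)$. Using $r=\max(|v|,\delta)$ to bound $\varrho(v')$ gives
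$$0\le\varrho(v')-\varrho(v)-\langle\nabla\varrho(v),v'-v\rangle\le\frac{|v'-v|^2}{2\varrho(v)}.\tag{15}$$

Set $y=x\varrho(U)$. Since $\mathbb P(Q<\delta)\le C\varepsilon$ by Lemma 7, it suffices to prove
$$|\mathbb E[\mathbf 1\{S\le y\}-\Phi(y)]|\le C\varepsilon.\tag{16}$$

Put $V=1+1/\varrho(U)$ and $\bar x=1+x$. By these definitions and Lemma 7,
$$V\le3/\delta,\qquad\mathbb EV^{15/4}\le C,\qquad\bar x\le V(1+y),\qquad\bar x^4\varepsilon\le16.\tag{17}$$
Hölder's inequality with exponents $5$ and $5/4$ then gives
$$\mathbb E[(1+|S|+|s_*|)^4V^3]\le C.\tag{18}$$

The off-diagonal block of $\Xi$ is $\sum_bs_b(U-U^{(b)})^\top$. Hence (15) implies $|J_2|\le x(\Theta+\varepsilon\Lambda V)$. Also $\|\Lambda V\|_2\le C_0\|V\|_2+C\varepsilon/\delta\le C$. Thus
$$\|J_1\|_2\le C\varepsilon,\qquad\|J_2\|_2\le C\bar x\varepsilon.\tag{19}$$

**Step 2: a concentration inequality.** Put $F=S-y$, $F^{(b)}=S^{(b)}-y^{(b)}$ and
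$$\eta=6C_0\bar x^2\varepsilon,\qquad\beta(t)=(1+|t|/\eta)^{-3},\qquad\bar\beta(t)=\int_{-\infty}^t\beta.$$
We claim that
$$\bar x\,\mathbb E\beta(F)\le C\varepsilon.\tag{20}$$

We have $|F-F^{(b)}|\le\bar x\varepsilon\zeta_b\le\eta\zeta_b$. Between $F$ and $F^{(b)}$, therefore, $|\beta'|\le3\eta^{-1}(1+\zeta_b)^3\beta(F)$ almost everywhere. Let $J=|J_1|+|J_2|+(\Lambda-C_0)_+$. Taylor's formula and the inequality $J\le\frac14+J^2$ give
$$\sum_bs_b\{\bar\beta(F)-\bar\beta(F^{(b)})\}\ge\beta(F)\Big(1+J_1-J_2-\frac\Lambda{4C_0}\Big)\ge\beta(F)\Big(\frac34-J\Big)\ge\frac{\beta(F)}2-J^2.$$
By independence, the left side has expectation $\mathbb E[(S-s_*)\bar\beta(F)]$.

Direct integration shows that $0\le\bar\beta(F)\le\eta\mathbf 1\{F>-1\}+\eta^3$. On $\{F>-1\}$ we have $1+y\le2(1+|S|)$. So by (17),
$$\mathbf 1\{F>-1\}\le8\bar x^{-3}V^3(1+|S|)^3.$$
Using (18), (19) and Lemma 5, we obtain
$$\bar x\,\mathbb E\beta(F)\le C(\bar x^{-2}\eta+\bar x\eta^3+\bar x^3\varepsilon^2)\le C(\varepsilon+\bar x^7\varepsilon^3+\bar x^3\varepsilon^2).$$
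The last inequality in (17) now gives (20).

**Step 3: the Stein solution.** For real $s$ and $t\ge0$, let
$$g(s,t)=\frac{\Phi(\min(s,t))\{1-\Phi(\max(s,t))\}}{\varphi(s)}.$$
Its first derivatives are
$$\partial_sg=sg+\mathbf 1\{s\le t\}-\Phi(t),\qquad\partial_tg=\frac{\varphi(t)}{\varphi(s)}\big(\mathbf 1\{s>t\}-\Phi(s)\big).$$
We use these formulas as definitions on the diagonal $s=t$. Off the diagonal,
$$\partial_s^2g=g+s\partial_sg,\qquad\partial_s\partial_tg=s\partial_tg-\varphi(t),\qquad\partial_t^2g=-t\partial_tg.$$

Put $\omega=\min\{1,\varphi(t)/\varphi(s)\}$, and note that $\varphi(t)\le\omega$. Apply the bound $1-\Phi(r)\le C\varphi(r)/(1+r)$, valid for $r\ge0$, in the three cases $s\le0$, $0<s\le t$ and $s>t$. This gives $(1+|s|)|g|+|\nabla g|\le C\omega$.

For $j=1,2,3$, we have $\omega\le C\{(1+|s|)/(1+t)\}^j$. This is immediate if $t\le2|s|+1$, and otherwise follows from $\omega\le e^{-3t^2/8}$. Hence
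$$|g|+|\partial_sg|\le C,\qquad|\partial_tg|\le C\frac{1+|s|}{1+t},\qquad\|\nabla^2g\|\le C\frac{(1+|s|)^3}{(1+t)^2}\quad(s\ne t).\tag{21}$$

**Step 4: applying (11).** The left side of (11) is the negative of the expectation in (16). By (17)–(19), (21) and Lemma 5, the first three terms on its right side contribute at most
$$C\|s_*\|_1+C\|J_1\|_1+C\bar x^{-1}\|J_2\|_2\,\|(1+|S|)V\|_2\le C\varepsilon.$$

To bound $r_b$, observe that $g(s,t)+(s-t)_+$ is continuously differentiable and is smooth on each side of the diagonal, up to the boundary. Its Taylor remainder is therefore controlled by (21). Along the segment from $(S,y)$ to $(S^{(b)},y^{(b)})$, each coordinate changes by at most $\zeta_b$, because $\varepsilon\le1$ and $x\varepsilon\le1$. Adding the Taylor remainder of $(s-t)_+$, we get
$$|r_b|\le C(\bar x\varepsilon\zeta_b)^2(1+\zeta_b)^5\frac{(1+|S|)^3}{(1+y)^2}+|F-F^{(b)}|\,\mathbf 1\{|F|\le|F-F^{(b)}|\}.$$
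The indicator is at most $(1+\zeta_b)^3\beta(F)$. Consequently,
$$\sum_b|s_br_b|\le C\varepsilon\Lambda(1+|S|)^3V^2+\bar x\Lambda\beta(F).$$

By (17), (18) and Lemma 5, $\mathbb E[\Lambda(1+|S|)^3V^2]\le C+C\varepsilon\delta^{-2}\le C$. Since $\Lambda\le C_0+1+(\Lambda-C_0)_+^2$, the bound (20) gives
$$\bar x\,\mathbb E[\Lambda\beta(F)]\le C\varepsilon+C\bar x\varepsilon^2\le C\varepsilon.$$
This proves (16). ∎

## D Lemmas Regarding the Lower Bound

**Lemma 9.** *The following bounds hold.*

*(i) $\|Q^2-1\|_6\le C(N^{-1}+\varepsilon)$.*

*(ii) $|\mathbb E[S^3(Q^2-1)^j]|\le C\varepsilon(\varepsilon+n_*^{-1/2})$ for $j=1,2$.*

*(iii) There is $c_1=c_1(L)>0$ such that $\mathbb ES^3\ge c_1\varepsilon$ whenever $n_*$ and $1/\varepsilon$ exceed a constant depending only on $L$.*

*Proof.* (i) Let $v$ be the array of $\xi$, and let $Q_0=|\Pi_0v|/\sqrt\nu$. Since $|Q-Q_0|\le|U_*|$, Lemma 5 gives $\|Q^2-Q_0^2\|_6\le C\varepsilon$. Next,
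$$\nu(Q_0^2-1)=\sum_e(v_e^2-1)-\{|(I-\Pi_0)v|^2-(N+1)\}.$$
The projection $I-\Pi_0$ has rank $N+1$. Applying (8) to an orthonormal basis of its range shows that the term in braces is $O(N)$ in $L^6$.

For the first sum, put $q(x)=x^\top\Sigma x/\|\Sigma\|_F^2-1$, so that
$$\xi(x,x')^2-1=d^{\xi^2}(x,x')+q(x)+q(x').$$
By (8), the degenerate part contributes $O(N)$. The variable $q(Z)$ is the centered sum of the terms $Z_{[b]}^\top\Sigma_{bb'}Z_{[b']}/\|\Sigma\|_F^2$ with $|b-b'|\le1$, where $\Sigma_{bb'}$ is the corresponding block of $\Sigma$. Each term is $O(\varepsilon^2)$ in $L^6$, so (7) gives $\|q(Z)\|_6\le C\varepsilon$. The first sum is thus $O(N+N^2\varepsilon)$, which proves (i).

For the other two parts we need two observations. First,
$$\mathbb EH_e^2=1+O(\varepsilon),\qquad\mathbb E[H_{e_1}\cdots H_{e_r}]=O(\varepsilon)\quad(r=3,5,7),\tag{22}$$
uniformly in the pairs, which may coincide. To see this, replace $h$ by $\xi$, at a cost $O(\varepsilon)$ by Lemma 4. This proves the first statement. For the second, expand each $\xi$ into blocks $b_1,\dots,b_r$. Each resulting expectation is $O(\varepsilon^r)$, and it vanishes unless every $b_l$ is within distance one of some $b_{l'}$ with $l'\ne l$. Since $r$ is odd, there are only $O(B^{(r-1)/2})$ such tuples.

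Second, let $a\in\mathbb R^N$ be the unit vector proportional to $(1/n,\dots,1/n,-1/m,\dots,-1/m)$. The definition of $w$ gives
$$\max_ia_i^2\le1/n_*,\qquad|w_{ij}|\le3|a_ia_j|,\qquad w_{ij}=\sqrt2\,a_ia_j\{1+O(1/n_*)\}.\tag{23}$$

(ii) Since $\operatorname{tr}\Pi_0=\nu$,
$$Q^2-1=\nu^{-1}\sum_{e,e'}(\Pi_0)_{ee'}\big(H_eH_{e'}-\mathbf 1\{e=e'\}\big).$$
We have $|(\Pi_0)_{ee'}|\le1$. By (3) and (23), $|(\Pi_0)_{ee'}|\le C/n_*$ when $e\ne e'$.

Expand $S^3(Q^2-1)^j$. Each term corresponds to a multigraph with $3+2j$ edges on $\{1,\dots,N\}$. Let $e,e'$ be the two edges coming from the first factor $Q^2-1$, and put $\bar a_i=|a_i|+N^{-1/2}$. Since $\nu^{-1}\le CN^{-2}$, the coefficient of the term is at most
$$C\,|(\Pi_0)_{ee'}|\prod_i\bar a_i^{\deg(i)}$$
in absolute value. By (22), the expectation of its random factor is $O(\varepsilon)$. By degeneracy, this expectation vanishes if some vertex has degree one.

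There are boundedly many patterns of coincidence among the vertices. Also $\sum_i\bar a_i^2\le4$ and $\max_i\bar a_i\le2n_*^{-1/2}$. Hence the absolute coefficients in any pattern with all degrees at least two have a bounded sum. That sum is $O(n_*^{-1/2})$ if some degree is at least three, or if $e\ne e'$.

In the remaining patterns, $e=e'$ and every degree is two, so $e$ is disjoint from all the other edges. The expectation then factors as $(\mathbb EH_e^2-1)\cdot O(\varepsilon)$, which is $O(\varepsilon^2)$ by (22). This proves (ii).

(iii) Three edges with no vertex of degree one either coincide or form a triangle. Regard $w$ as a symmetric matrix with zero diagonal, and let $\mathcal H,\mathcal X,\mathcal R$ be the integral operators of $h,\xi,R$. Then
$$\mathbb ES^3=\operatorname{tr}(w^3)\operatorname{tr}(\mathcal H^3)+\mathbb EH_{12}^3\sum_ew_e^3.$$
By (22) and (23), the last term is $O(\varepsilon/n_*)$. Also $\|w-\sqrt2aa^\top\|_F\le Cn_*^{-1/2}$, so $\operatorname{tr}(w^3)=2\sqrt2+O(n_*^{-1/2})$.

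By Lemma 4, $\|\mathcal X\|_{op}\le C\varepsilon$, $\|\mathcal X\|_{HS}=1$ and $\|\mathcal R\|_{HS}\le C\varepsilon$. Therefore $\operatorname{tr}(\mathcal H^3)=\operatorname{tr}(\mathcal X^3)+O(\varepsilon^2)$. Finally, the Cauchy–Schwarz inequality for the eigenvalues of $\Sigma$, together with (9), gives
$$\operatorname{tr}(\mathcal X^3)=\frac{\operatorname{tr}\Sigma^3}{\|\Sigma\|_F^3}\ge\frac{\|\Sigma\|_F}{\operatorname{tr}\Sigma}\ge c\varepsilon.$$
This proves (iii). ∎

**Lemma 10.** *There are a smooth, odd, compactly supported function $\psi$ and constants $n_0,\varepsilon_0$, all depending only on $L$, such that*
$$\mathbb E\psi(T^\circ)\ge c\varepsilon-CN^{-3}$$
*whenever $n_*\ge n_0$ and $\varepsilon\le\varepsilon_0$. Here $\psi(\pm\infty)=0$.*

*Proof.* Fix a smooth function $\chi_0:\mathbb R\to[1/2,2]$ that equals $t^{-1/2}$ on $[1/2,3/2]$ and equals 1 outside $[1/4,2]$. Put $y=\chi_0(Q^2)$. By Taylor's formula,
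$$y^3=1-\tfrac32(Q^2-1)+\tfrac{15}8(Q^2-1)^2+O(|Q^2-1|^3).$$
For large $n_*$ and small $\varepsilon$, Lemma 9 therefore gives
$$\mathbb E(yS)^3\ge c_1\varepsilon-C(\varepsilon^2+\varepsilon n_*^{-1/2}+N^{-3}).\tag{24}$$

We next show that the tails contribute only a small part of this third moment. Fix a smooth even function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. For $\kappa\ge1$, let $\psi(t)=t^3\chi(t/\kappa)$ and $\bar\psi(t)=t^3-\psi(t)$. Then $|\bar\psi^{(j)}(t)|\le C|t|^{4-j}/\kappa$ for $j=0,1,2$, with $C$ independent of $\kappa$. For $t\in[1/2,2]$, define
$$g(s,t)=-\frac1{\varphi(s)}\int_s^\infty\bar\psi(tr)\varphi(r)\,dr,\qquad\text{so that}\qquad\partial_sg-sg=\bar\psi(ts).$$
Since $\bar\psi$ is odd, the lower limit of integration may be replaced by $|s|$. Hence $|\partial_t^jg|\le C(1+|s|)^3/\kappa$ for $j=0,1,2$. The differential equation then bounds $g$ and all its derivatives of order at most two by $C(1+|s|)^5/\kappa$.

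The map $v\mapsto\chi_0(|v|^2)$ has gradient and Hessian bounded in norm, uniformly in $\nu$. Thus $|y-y^{(b)}|\le C\varepsilon\zeta_b$, and
$$|J_2|\le C(\Theta+\varepsilon\Lambda),\qquad\sum_b|s_br_b|\le C\kappa^{-1}\varepsilon\Lambda(1+|S|)^5.$$
By (11), Lemma 5 and the Cauchy–Schwarz inequality,
$$|\mathbb E\bar\psi(yS)|\le\frac C\kappa\,\mathbb E\big[(|s_*|+\Theta+\varepsilon\Lambda)(1+|S|)^5\big]\le\frac{C\varepsilon}\kappa.$$
Fix $\kappa=\kappa(L)$ so that the right side is at most $c_1\varepsilon/4$.

On the event $|Q^2-1|\le1/2$, we have $yS=T^\circ$. By Lemma 9(i) and Markov's inequality,
$$|\mathbb E\psi(T^\circ)-\mathbb E\psi(yS)|\le C(N^{-3}+\varepsilon^3).$$
Combining the last two bounds with (24), we obtain
$$\mathbb E\psi(T^\circ)\ge\tfrac34c_1\varepsilon-C(\varepsilon^2+\varepsilon n_*^{-1/2}+N^{-3}).$$
The lemma follows on taking $n_0$ large and $\varepsilon_0$ small. ∎
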